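\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Removing overflow and numerical instability from loss functions via exact algebraic rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In low-precision training, a loss function often has to be replaced by a mathematically equivalent formula that does not overflow or lose accuracy. Such formulas are found by hand or by heuristic search. We prove that they can be constructed in general. Given a straight-line program with $s$ operations $+,-,\times,\div,\sqrt{\ }$ and an integer $k$, we construct in polynomial time an equivalent program with $O(sk^3\log(sk))$ operations. Under rounding errors of size $u$, it behaves like the original program with $k$ extra bits of precision and range, up to an $O(u)$ error in the inputs and outputs, and its intermediate values are bounded by an absolute constant. It uses no branches and no higher precision. The errors may be adversarial, and one program serves every $u$ below an absolute threshold. Consequently, every program whose exact values have polynomially bounded exponents has an equivalent of polynomial size that is free of spurious overflow and stable in the mixed forward--backward sense. In particular, there is no superpolynomial trade-off between the speed and this form of stability for circuits of polynomial formal degree. The result is theoretical, and its constants are too large for current half-precision formats.
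\end{abstract}

\section{Introduction}\label{sec:intro}

Mixed precision~\cite{micikevicius} reduces the time and memory needed to train neural networks. Hayford, Goldman-Wetzler, Wang and Lu~\cite{hayford} demonstrated these savings for physics-informed neural networks~\cite{raissi} and deep operator networks~\cite{deeponet}. Their study leaves two questions open. First, intermediate values inside their loss functions overflowed, and loss scaling did not help. They repaired the losses by hand, for example by replacing $A^2/B$ with $(A/\sqrt B)^2$, and asked for an automatic tool. Second, their convergence theorem assumes that the computed gradient equals $\nabla\loss(\theta+\delta\theta)$, with $\delta\theta$ as small as one rounding of the weights. This property, backward stability, depends on the formula used for $\loss$ and can fail badly.

Both are instances of one question: \emph{does every efficient formula have an efficient, mathematically equivalent formula that is stable and does not overflow?} Rewriting tools~\cite{herbie,darulova} search for better formulas with no guarantee of finding one, and stable formulations for half-precision training have been designed for particular problems~\cite{bachmayr}. There are reasons to expect a negative answer. Miller~\cite{miller} proved that a strong componentwise form of stability forces matrix multiplication to use $n^3$ products. Demmel, Dumitriu and Holtz~\cite{ddh,acta} showed that even $x_1+x_2+x_3$ cannot be computed with small relative error in the standard model of rounding. The known results that reconcile speed with stability concern specific tasks, such as matrix multiplication and linear algebra~\cite{fmm,fla}. Extra precision can be simulated by error-free transformations~\cite{dekker,shewchuk,ogita}, but these rely on the bit-level behavior of rounding and on a sufficient exponent range. For this reason, Ref.~\cite{ddh} has to add them to the standard model as black boxes.

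We answer the question affirmatively. Our main result (Theorem~\ref{thm:main}) is that \emph{extra precision and extra range can be obtained from algebraic identities alone}, at a cost per operation that is polynomial in the number of extra bits and logarithmic in the program size. The only errors that remain are comparable to one rounding of the inputs and outputs, with constants independent of the program. We deduce a polynomial-time compiler that makes programs stable and overflow-free, both for absolute errors (Corollary~\ref{cor:stable}) and for componentwise floating-point errors (Theorem~\ref{thm:float}). Applied to backpropagation, it delivers the gradient model assumed in Ref.~\cite{hayford}, up to a small relative error in the output. To our knowledge, no general stabilization theorem with polynomial overhead was known in this model, even for polynomials.

Several ingredients are classical. Restoring noisy bits goes back to von Neumann~\cite{neumann}, and it is used to simulate discrete machines by analytic and polynomial dynamics~\cite{graca,bournez}. Our restoring map is the purification polynomial of McWeeny~\cite{mcweeny}. Our number representation draws on redundant digits~\cite{avizienis}, hybrid analog--digital computation~\cite{sarpeshkar}, and the containment of undecided bits in hardware~\cite{marino,friedrichs}. Expressing binary arithmetic through polynomial identities is standard in algebraic proof complexity~\cite{ips,alekseev}. The new step is to evaluate such identities stably \emph{inside} the program, which turns an approximate digital simulation into an exact rewriting.

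Sec.~\ref{sec:model} defines the model, and Sec.~\ref{sec:failure} explains why the obvious remedies fail. We describe the construction in Sec.~\ref{sec:methods}, state the results in Sec.~\ref{sec:results}, and discuss limitations in Sec.~\ref{sec:conclusion}. The longer proofs are in the appendices.

\section{Circuits and models of rounding}\label{sec:model}

\subsection{Circuits}

A \emph{circuit}, or straight-line program, is a list of nodes, some of which are marked as outputs. Each node is an input or a \emph{gate}. A gate is a rational constant or applies one of $+,-,\times,\div,\sqrt{\ }$ to earlier nodes. There are no comparisons or branches. The \emph{size} is the number of nodes. A \emph{polynomial circuit} uses neither $\div$ nor $\sqrt{\ }$. Two circuits are \emph{equivalent} if, in exact arithmetic, their outputs agree at every real input where both are defined. For polynomial circuits this is equality of polynomials.

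\subsection{Rounding errors}

An \emph{$(\alpha,\beta)$-run at $x$} gives each input a value within $\alpha$ of $x_i$, and gives each gate a value within $\beta$ of the result of its operation on the values of its operands. The errors are otherwise arbitrary, and constants are also subject to them. A \emph{$u$-run} is a $(0,u)$-run, and the \emph{exact run} is the $0$-run. A run is \emph{$k$-safe} if all values have magnitude at most $2^k$, all divisors have magnitude at least $2^{-k}$, and all radicands are at least $2^{-k}$. A run that meets an undefined operation stops and is not safe.

In a \emph{floating-point run} with unit roundoff $u$ and exponent range $E$, the result $z$ of each gate is replaced by
\begin{equation}\label{eq:fl}
z(1+\delta)+\delta',\qquad |\delta|\le u,\quad |\delta'|\le u2^{-E}.
\end{equation}
This is the standard model with gradual underflow~\cite{higham}. It covers rounding to nearest, truncation and stochastic rounding.

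Throughout, unmarked norms are maximum norms. The constants in $O(\cdot)$ and those named $c,c_i,C,C_i,u_0$ are positive and absolute, and $u_0$ is chosen last. We will use the following crude estimate.

\begin{lemma}\label{lem:crude}
Suppose that the exact run at $x$ of a circuit of size $s$ is $k$-safe, with $k\ge1$. Let $\Lambda=2^{csk}$ with $c$ large enough. Then every $(1/\Lambda,1/\Lambda)$-run at $x$ is $(k+1)$-safe. On these runs, the first and second derivatives of each node with respect to the vector of input and gate errors have norm at most $\Lambda$.
\end{lemma}
\begin{proof}
In a $(k+1)$-safe run, each operation has first and second derivatives bounded by $2^{O(k)}$. By induction and the chain rule, those of node $i$ are bounded by $2^{O(ik)}$. For large $c$, node $i$ therefore moves by less than $2^{-k-1}$, which preserves safety and continues the induction.
\end{proof}

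\section{Failure of the direct remedies}\label{sec:failure}

\paragraph{Scaling and compensation.} If $\theta^2/2$ is written as $((\theta+M)^2-M^2)/2-M\theta$, differentiation produces the formula $(\theta+M)-M$. Its floating-point error can be of order $Mu$, however small $\theta$ is. Scaling can keep $M^2$ in range, but it does not change this error. Compensated addition tries to recover the error of $z=a+b$ as $b-(z-a)$. Under Eq.~\eqref{eq:fl}, the subtraction $z-a$ commits a new error of order $u|b|$, so nothing is gained when $a$ and $b$ are comparable.

\paragraph{Digital simulation.} One could convert the inputs to bits and simulate long arithmetic with Boolean gates. There are two obstacles.
\begin{itemize}
\item \emph{Continuity.} A circuit is continuous, so a bit that changes must pass through undecided values, and the errors can steer it there.
\item \emph{Exactness.} A nonconstant polynomial cannot equal $0$ or $1$ on an interval, so the simulation computes only an approximation $\tilde f$ of $f$. Adding $f-\tilde f$, computed from the original formula, restores equivalence but also restores the instability.
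\end{itemize}
We overcome the second obstacle in Sec.~\ref{sec:correction} and the first in Sec.~\ref{sec:registers}.

\section{Exact algebraic rewriting: Methods}\label{sec:methods}

The construction has two integer parameters: the number $m\ge2$ of extra bits and the number $r$ of restoring steps. We set $N=2^r$ and assume $N\ge cm^2$ with $c$ large. In this section we consider a fixed $u$-run with
\begin{equation}\label{eq:range}
u_*:=2^{-N/2}\le u\le u_0 .
\end{equation}
Smaller $u$ is treated in Appendix~\ref{app:small}. We write $g$ for the exact value of a gate and $\hat g$ for its value in the run. \emph{Equations without hats are identities that hold for all inputs, with no assumption on the run.} All circuits constructed in this section are polynomial circuits.

\subsection{Signals and words}

Let $\eps=2^{-22}$. A gate $h$ is a \emph{signal} if $\hat h\in[-\eps,1+\eps]$. It is \emph{low} if $|\hat h|\le\eps$ and \emph{high} if $|1-\hat h|\le\eps$. In these two cases it is \emph{settled}, with Boolean value $0$ or $1$. Define
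\[
S(z)=z^2(3-2z),\qquad h^\circ=S^r(h),
\]
where $S^r$ is the $r$-fold iterate. We call $h^\circ$ the \emph{sharpening} of $h$. Note that $S(1-z)=1-S(z)$.

A \emph{word} $A=(a_0,\dots,a_{b-1})$ is a list of signals, read in two's complement:
\[
[A]=\sum_{i<b-1}2^ia_i^\circ-2^{b-1}a_{b-1}^\circ .
\]
A \emph{bit polynomial} $Q$ is a sum of $O(m^2)$ terms, each equal to $\pm2^e$ times a product of at most two sharpened signals, where $e$ is an integer with $|e|=O(m)$. The expressions $[A]$ and $Q$ can be very large and need not be gates. If their signals are settled, $\val A$ and $\val Q$ denote the numbers obtained by substituting the Boolean values.

\begin{lemma}\label{lem:signals}
\begin{enumerate}
\item[(a)] A Boolean circuit can be simulated with constant overhead, so that all its wires are signals if its inputs are. If the inputs are settled, all wires are settled and correct.
\item[(b)] For fixed disjoint closed sets $F_0,F_1\subset\mathbb R$, a circuit of constant size (a \emph{detector}) maps a gate $t$ with $|\hat t|\le1000$ to a signal that is low if $\hat t\in F_0$ and high if $\hat t\in F_1$.
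\item[(c)] For a signal $h$, the computed values of $S(h),\dots,S^r(h)$ are within $O(u)$ of $[0,1]$. If $h$ is settled, the last is within $O(u)$ of its Boolean value.
\item[(d)] For a word $A$ of length $b$, a gate equal to $2^{-b}[A]$ can be built from $O(br)$ gates with values $O(1)$. Its value has magnitude at most $1/2+O(u)$, and equals $2^{-b}\val A+O(u)$ if $A$ is settled.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:signals}.
\end{proof}

\subsection{Exact corrections}\label{sec:correction}

A \emph{literal} is an expression $h$ or $1-h$ for a signal $h$. The literal $1-h$ is low when $h$ is high, and its sharpening is $1-h^\circ$. A \emph{guard} is a list of at most three literals. It is \emph{active} if none of them is low, and its \emph{weight} $\pi$ is the product of their sharpenings.

A relation that holds between Boolean values holds only approximately between sharpened signals. The next lemma computes the discrepancy exactly. Direct evaluation could produce an error of $2^{O(m)}u$, whereas the lemma gives $O(u)$.

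\begin{lemma}\label{lem:correction}
Let $R$ be a bit polynomial with $T$ terms, and let $\pi$ be the weight of a guard. There is a circuit of size $O((T+m)r)$ whose exact output is $\pi R$ and which has the following property. Suppose that the guard is inactive, or that the signals of $R$ are settled and $\val R=0$. Then all its computed values are $O(1)$, and its computed output is $O(u)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:correction}.
\end{proof}

\subsection{Registers with two lanes}\label{sec:registers}

We keep each number twice: as the nearest even integer plus a remainder, and as the nearest odd integer plus a remainder. The two roundings jump at different places, so one of them is always reliable.

Let $K=2m+c_0$ for a large integer $c_0$, and let $L=K+m$. A \emph{register} consists of a signal $w$, two words $A_0,A_1$ of length $L+3$, and two gates $\rho_0,\rho_1$. \emph{Lane} $0$ has guard $(1-w)$ and lane $1$ has guard $(w)$. The \emph{exact value} of the register is
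\[
V=(1-w^\circ)([A_0]+\rho_0)+w^\circ([A_1]+\rho_1).
\]
The register \emph{holds} a real number $X$ in the run if $|\hat\rho_0|,|\hat\rho_1|\le25$ and, for each active lane $\ell$,
\begin{equation}\label{eq:holds}
A_\ell\text{ is settled},\qquad|\hat\rho_\ell|\le1,\qquad|\val{A_\ell}+\hat\rho_\ell-X|\le C_0u .
\end{equation}

Consider an operation with zero, one or two operand registers. A \emph{case} $j$ is a choice of one lane for each operand. Its guard lists the literals of these lanes. The weights $\pi_j$ of the at most four cases satisfy $\sum_j\pi_j=1$. The next lemma merges the cases back into two lanes.

\begin{lemma}\label{lem:merge}
For each case $j$, let $\sigma_j$ be a gate and $Q_j$ a bit polynomial with at most $T$ terms. With $O((T+m)r)$ gates one can build a register with exact value $\sum_j\pi_j(Q_j+\sigma_j)$ and the following property. Suppose that all $|\hat\sigma_j|\le1000$, that $|X|\le2^{L+1}$, and that in every active case the signals of $Q_j$ are settled and
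\[
\val{Q_j}\in2\mathbb Z,\qquad|\hat\sigma_j|\le8,\qquad\val{Q_j}+\hat\sigma_j=X+O(u).
\]
Then all new values are $O(1)$, and the register holds a number $X'=X+O(u)$. The constant $C_0$ in Eq.~\eqref{eq:holds} does not depend on the constant implied in the hypothesis.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:merge}.
\end{proof}

The last assertion means that the lanes are resynchronized at every step, so the lemma can be applied any number of times with the same constants.

\subsection{Wide arithmetic}

The \emph{content} of a register is $2^{-K}V$. The register \emph{stores} $v$ if it holds $2^Kv$.

\begin{lemma}\label{lem:wide}
Each of the following operations has a circuit of size $O(m^2r)$ that performs it exactly on contents. Under the stated conditions, all its computed values are $O(1)$.
\begin{enumerate}
\item \emph{Load.} A node $t$ with $|\hat t|\le3$ yields a register storing $\hat t+O(u)$.
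\item \emph{Wide operation.} Let $*\in\{+,-,\times\}$. Registers storing $v,v'$ with $|v|,|v'|,|v*v'|\le2^m$ yield a register storing a number within $2^{-m}u$ of $v*v'$. A rational constant of magnitude at most $2^m$ can be stored with the same accuracy.
\item \emph{Read.} A register storing $v$ with $|v|\le3$ yields a gate with value $v+O(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:wide}.
\end{proof}

\section{Exact algebraic rewriting: Results}\label{sec:results}

Below, $P$ is a circuit of size $s$ that computes a function $f$, possibly vector-valued. Each construction runs in time polynomial in the description length of $P$ and in the integer parameters $k$, $B$, $E$. None depends on $u$.

\subsection{Extra precision and range}

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $u_0>0$ such that, from $P$ and $k\ge2$, one can construct an equivalent circuit $P'$ of size $O(sk^3\log(sk))$ with the following property. Let $0\le u\le u_0$ and $\|x\|\le2$. Suppose that every $(Cu,2^{-k}u)$-run of $P$ at $x$ is $k$-safe and has outputs in $[-2,2]$. Then every $u$-run of $P'$ at $x$ is $C$-safe, and its output vector is within $Cu$ of that of some $(Cu,2^{-k}u)$-run of $P$ at $x$.

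If $P$ is a polynomial circuit, so is $P'$, and its size is $O(sk^2\log(sk))$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Thus a formula that amplifies internal errors, or exceeds the available range, by a factor $\kappa$ can be repaired with overhead polynomial in $\log\kappa$ and $\log s$. Taking $k$ large enough removes the instability altogether.

\begin{corollary}\label{cor:stable}
From $P$ and $B\ge1$ one can construct an equivalent circuit $P'$ of size $O(s^4B^3\log(2sB))$, polynomial if $P$ is, with the following property. Let $u\le u_0$ and $\|x\|\le2$. Suppose that, at all points within $Cu$ of $x$, the exact run of $P$ is $B$-safe and $\|f\|\le1$. Then every $u$-run of $P'$ at $x$ is $C$-safe, and its output $\hat y$ satisfies
\[
\|\hat y-f(\tilde x)\|\le(C+1)u\quad\text{for some $\tilde x$ with }\|\tilde x-x\|\le Cu .
\]
\end{corollary}
\begin{proof}
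Take $\Lambda=2^{csB}$ from Lemma~\ref{lem:crude}, and choose $k=O(sB)$ with $k\ge B+1$ and $2^k\ge\Lambda$. Every $(Cu,2^{-k}u)$-run of $P$ is then $k$-safe, and its outputs are within $u$ of $f(\tilde x)$, where $\tilde x$ is its input. Apply Theorem~\ref{thm:main}.
\end{proof}

Because $P'$ is exact and independent of $u$, we also obtain a statement that does not mention rounding. The \emph{formal degree} is $1$ for inputs and constants, the larger operand degree for $\pm$, and the sum of the operand degrees for $\times$. Write $\partial y/\partial e_g$ for the derivative of the output $y$ with respect to an error added at gate $g$, evaluated in the exact run.

\begin{corollary}\label{cor:vp}
Let a scalar polynomial $f$ have a polynomial circuit of size $s$ whose nodes have formal degree at most $d$ and whose constants have magnitude at most $2^s$. Then $f$ has a polynomial circuit of size $(sd)^{O(1)}$ in which, whenever $\|x\|\le1$ and $|f(x)|<1$, all gates are $O(1)$ and
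\[
\sum_g\left|\frac{\partial y}{\partial e_g}\right|=O\bigl(1+\|\nabla f(x)\|_1\bigr).
\]
\end{corollary}
\begin{proof}
For $\|x\|\le2$, induction bounds node $i$ of formal degree $d_i$ by $2^{(i+s)d_i}$. So Corollary~\ref{cor:stable} applies with $B=2sd$ for all small $u$. Take $e_g=u\operatorname{sign}(\partial y/\partial e_g)$ and let $u\to0$.
\end{proof}

\subsection{Floating-point losses and gradients}

In floating point, inputs and outputs vary over many orders of magnitude, and errors should be relative. Write $|z|_E=\max(|z|,2^{-E})$.

\begin{theorem}\label{thm:float}
There are absolute constants $C$ and $u_0>0$ such that, from $P$ and $B,E\ge1$, one can construct an equivalent circuit $P''$ of size polynomial in $s,B,E$ with the following property. Let $u\le u_0/E$ and $\|x\|\le2^E$, and let
\[
U=\{\tilde x:\ |\tilde x_i-x_i|\le CEu\,|x_i|_E\text{ for all }i\}.
\]
Suppose that on $U$ the exact run of $P$ is $B$-safe and $\|f\|\le2^E$. Then every floating-point run of $P''$ at $x$ is defined and has all values at most $C2^E$ in magnitude. For some $\tilde x\in U$, its outputs satisfy
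\[
|\hat y_j-f_j(\tilde x)|\le CEu\,|f_j(\tilde x)|_E\qquad\text{for all }j.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:float}.
\end{proof}

Here $B$ may be far larger than $E$, so the original formula may overflow by a wide margin. Up to a constant factor of headroom, the rewritten formula needs only its inputs and outputs to be in range.

\begin{corollary}\label{cor:grad}
Let $P$ compute a loss $\loss(\theta)$. Theorem~\ref{thm:float} holds with $f=(\loss,\nabla\loss)$, with safety assumed only for $P$. In particular, for a single perturbation $\delta\theta$ with $|\delta\theta_i|\le CEu|\theta_i|_E$, the computed gradient $\hat g$ satisfies
\[
|\hat g_i-\partial_i\loss(\theta+\delta\theta)|\le CEu\,|\partial_i\loss(\theta+\delta\theta)|_E\qquad\text{for all }i.
\]
\end{corollary}
\begin{proof}
Reverse-mode differentiation gives a circuit of size $O(s)$ for $f$~\cite{baur}. It divides only by divisors of $P$ and by square roots computed in $P$, and its values are at most $2^{O(sB)}$ by the chain rule. So it is $O(sB)$-safe, and Theorem~\ref{thm:float} applies to it.
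\end{proof}

\subsection{What cannot be improved}

The perturbation of the inputs in Corollary~\ref{cor:stable} is unavoidable. Take any circuit for $f$ whose outputs are gates and whose exact run at $\tilde x$ is $C$-safe. If $\|\tilde x-x\|\le cu$ with $c$ small, then its exact gate values at $\tilde x$ form a $u$-run at $x$, because only the gates that read an input see a difference. That run returns $f(\tilde x)$.

The dependence on $B$ cannot be dropped without a breakthrough in complexity theory. For an integer $a$ given by a polynomial circuit, $(2a-1)/\sqrt{(2a-1)^2}=\pm1$ tells whether $a>0$. A stable equivalent circuit can be evaluated at constant precision. A compiler whose time did not depend on $B$ would therefore solve the problem PosSLP~\cite{allender} in polynomial time.

\section{Conclusions}\label{sec:conclusion}

Overflow and instability in a formula can be removed automatically by a mathematically equivalent rewriting, at a cost polynomial in the size of the formula and the exponents of its values. The rewriting needs no branches and no knowledge of the rounding rule, and the resulting error constants do not grow with the computation.

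The results have limitations. We have not optimized the constants, and the threshold $u_0$ in our proof is far below the unit roundoff of float16. The overhead also exceeds any speed gained from low precision, so this is not yet a practical tool. Transcendental activation functions are not covered. Gradients must be formed before the rewriting, since we do not claim that backpropagation through $P'$ is stable. Finally, $P'$ can have exponential formal degree. It remains open whether Corollary~\ref{cor:vp} holds with polynomial formal degree, and whether the factor $E$ in Theorem~\ref{thm:float} is needed.

\appendix

\section{Proof of Lemma~\ref{lem:signals}}\label{app:signals}

The map $S$ sends $[-1/2,3/2]$ into $[0,1]$, and $S(z)\le4z^2$ for $|z|\le1/2$. Evaluating it adds an error $O(u)$. Since $64\eps^2\le\eps/2$, it turns a value in $[-4\eps,1+4\eps]$ into a signal, and a value within $4\eps$ of $0$ or $1$ into a low or high signal, respectively.

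(a) Use $S(ab)$ for AND, $S(1-a)$ for NOT, and constant gates for $0$ and $1$.

(b) Take a continuous function into $[0,1]$ that is $0$ on $F_0$ and $1$ on $F_1$. Approximate it within $\eps/2$ on $[-1000,1000]$ by a polynomial with rational coefficients. We use only a fixed finite list of detectors, so their constants are absolute.

(c) The first claim follows from the range of $S$. For the second, the distance $d_i$ from the Boolean value after $i$ steps satisfies $d_0\le\eps$ and $d_{i+1}\le4d_i^2+cu$. For small $u$, induction gives $d_i\le\frac18(8\eps)^{2^i}+2cu$. Thus $d_r\le2^{-N}+2cu=O(u)$ by Eq.~\eqref{eq:range}.

(d) Start from $t=0$ and apply $t\leftarrow(t\pm a_i^\circ)/2$ for $i=0,\dots,b-1$, with the minus sign in the last step. Each step halves the earlier errors, so they sum to $O(u)$. \qed

\section{Proof of Lemma~\ref{lem:correction}}\label{app:correction}

\paragraph{Reduction to local relations.} We add a Boolean circuit that checks $\val R=0$. For each product $a^\circ b^\circ$ in $R$, introduce the signal $p=\mathrm{AND}(a,b)$ and write $a^\circ b^\circ=p^\circ+(a^\circ b^\circ-p^\circ)$. Regard constant terms as multiples of the constant signal $1$. Arrange the resulting positive linear terms in columns by their exponents, and process the columns from the lowest upward. While a column has at least two signals, feed three of them to a full adder, padding with $0$ if necessary. If $d$ is the sum bit and $d'$ the carry, write
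\[
a^\circ+b^\circ+c^\circ=d^\circ+2d'^\circ+(a^\circ+b^\circ+c^\circ-d^\circ-2d'^\circ).
\]
Every adder reduces the number of terms, except at most one per column. The carries create $O(\log(T+1))$ new columns. Hence there are $O(T+m)$ adders. Treat the negative terms in the same way. Apart from the expressions in parentheses, what remains is $\sum_e2^e(p_e^\circ-q_e^\circ)$ for some signals $p_e,q_e$.

We have written $R$ identically as a sum of $O(T+m)$ \emph{local relations} with coefficients $\pm2^e$, $|e|=O(m)$. Each is a multilinear polynomial in at most five arguments, evaluated at sharpened signals. If the signals of $R$ are settled and $\val R=0$, then every local relation vanishes at the Boolean values. For $p_e-q_e$ this is the uniqueness of binary expansions.

A multilinear polynomial $\phi$ in $n$ variables satisfies
\[
\phi(z)=\sum_{\beta\in\{0,1\}^n}\phi(\beta)\prod_{\beta_i=1}z_i\prod_{\beta_i=0}(1-z_i).
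\]
Expand every local relation in this way, discard the zero terms, and multiply by $\pi$. This gives an identity
\begin{equation}\label{eq:clauses}
\pi R=\sum_{t=1}^{T'}b_t\lambda_t,\qquad T'=O(T+m),\quad|b_t|\le2^{O(m)},
\end{equation}
where each $\lambda_t$ is the product of the sharpenings of at most eight literals. Under the hypothesis of the lemma, \emph{one of these literals is low}. Indeed, either the guard contains a low literal, or the Boolean values differ from $\beta$, since $\phi$ vanishes at the former and not at the latter.

\paragraph{Factoring out a small constant.} Fix one product $\lambda=\prod_iS^r(z_i)$ of sharpened literals, and let $\gamma=4^9$. Add the gates
\[
\mu_0=2\gamma\prod_iz_i,\qquad
\mu_{j+1}=\gamma^{-1}\mu_j^2\prod_i\bigl(3-2S^j(z_i)\bigr)\quad(0\le j<r).
\]
Since $S(z)=z^2(3-2z)$, induction gives the identity $\prod_iS^j(z_i)=\gamma^{-1}2^{-2^j}\mu_j$. In particular,
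\begin{equation}\label{eq:mu}
\lambda=\gamma^{-1}2^{-N}\mu_r .
\end{equation}
One literal is low, so $|\hat\mu_0|\le2\gamma\eps(1+\eps)^7+O(u)\le1$. Each computed factor $3-2S^j(z_i)$ has magnitude at most $4$. Hence $|\hat\mu_j|\le1$ implies $|\hat\mu_{j+1}|\le1/4+O(u)\le1$. The values $\hat\mu_j$ may be inaccurate, but we need only their boundedness.

\paragraph{Summation.} Let $\mu^{(t)}$ be the gate $\mu_r$ for $\lambda_t$, and put $b_t'=\gamma^{-1}b_t2^{T'-t+1-N/2}$. Since $N\ge cm^2$, we have $|b_t'|\le1$. Add the gates $\Sigma_0=0$ and $\Sigma_t=(\Sigma_{t-1}+b_t'\mu^{(t)})/2$, whose computed values are at most $2$ in magnitude. By Eqs.~\eqref{eq:clauses} and~\eqref{eq:mu}, $2^{-N/2}\Sigma_{T'}=\pi R$. The computed value of this last product is $O(2^{-N/2}+u)=O(u)$. The circuit has $O(T'r)$ gates. \qed

\section{Proof of Lemma~\ref{lem:merge}}\label{app:merge}

\paragraph{Blending.} By Lemma~\ref{lem:signals}(c), the values $\hat\pi_j$ are at least $-O(u)$, sum to $1+O(u)$, and are $O(u)$ in inactive cases. So there is a probability vector $\alpha$, supported on the active cases, with $\hat\pi_j=\alpha_j+O(u)$. Define the \emph{blend} of signals $p_j$ to be $S(\sum_j\pi_jp_j)$. It is a signal. It is low if $p_j$ is low in all active cases, and high if $p_j$ is high in all active cases.

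\paragraph{Construction.} For each case $j$ and each $\ell\in\{0,1\}$, we proceed as follows.
\begin{enumerate}
\item Apply to $\sigma_j$ a detector that is low within $0.4$ of the even integers and high within $0.4$ of the odd integers. Let $w$ be the blend of these signals, and put $\pi_0'=1-w^\circ$ and $\pi_1'=w^\circ$.
\item Using five detectors, form a word $D_{j\ell}$ that is settled with value $n$ whenever $\hat\sigma_j$ is within $0.8$ of an integer $n\in[-8,8]$ of parity $\ell$. This is possible because these intervals are disjoint.
\item Use a Boolean circuit of size $O(T+m)$ to compute the word of length $L+3$ for $\val{Q_j}+\val{D_{j\ell}}$, whenever this is an integer that fits. Let $A_\ell$ be the bitwise blend of these words over $j$.
\item Compute each term of
\[
Z=\sum_{j,\ell}\pi_j\pi_\ell'\bigl(Q_j+[D_{j\ell}]-[A_\ell]\bigr)
\]
by Lemma~\ref{lem:correction}, and set $\rho_\ell=\sum_j\pi_j(\sigma_j-[D_{j\ell}])+Z$.
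\end{enumerate}
The size is $O((T+m)r)$. Since $\sum_j\pi_j=\sum_\ell\pi_\ell'=1$, we have the required identity
\[
\sum_\ell\pi_\ell'([A_\ell]+\rho_\ell)=\sum_j\pi_j(Q_j+\sigma_j).
\]

\paragraph{Behavior in the run.} Suppose that the new lane $\ell$ is active. Then $w$ is not settled with value $1-\ell$, so the same is true of the detector of some active case $j$. Hence $\hat\sigma_j$ is within $0.6$ of an integer of parity $\ell$. Since $\val{Q_j}$ is even, $X$ is within $0.7$ of an integer $n_\ell$ of parity $\ell$. It follows that in \emph{every} active case, $\hat\sigma_j$ is within $0.8$ of $n_\ell-\val{Q_j}$, which has parity $\ell$ and lies in $[-8,8]$. So $D_{j\ell}$ is settled with this value, and all active cases produce the word for $n_\ell$ in step 3. Therefore $A_\ell$ is settled, and
\begin{equation}\label{eq:agree}
\val{A_\ell}=\val{Q_j}+\val{D_{j\ell}}\qquad\text{whenever $j$ and $\ell$ are active.}
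\end{equation}
This is the hypothesis of Lemma~\ref{lem:correction} for each term of $Z$, so $\hat Z=O(u)$.

In either lane, $|\hat\rho_\ell|\le8+16+O(u)\le25$. In an active lane,
\[
\hat\rho_\ell=\sum_{j\text{ active}}\alpha_j(\hat\sigma_j-\val{D_{j\ell}})+O(u),
\]
so $|\hat\rho_\ell|\le1$. Put $X'=\sum_{j\text{ active}}\alpha_j(\val{Q_j}+\hat\sigma_j)$, which is $X+O(u)$. Eq.~\eqref{eq:agree} gives $\val{A_\ell}+\hat\rho_\ell=X'+O(u)$. This last error comes only from Lemmas~\ref{lem:signals} and~\ref{lem:correction}, the bound $1000$, and a bounded number of gates. We take its constant as $C_0$. \qed

\section{Proof of Lemma~\ref{lem:wide}}\label{app:wide}

We apply Lemma~\ref{lem:merge} with the choices in Table~\ref{tab:ops}, where $(A,\rho)$ and $(A',\rho')$ are the operand lanes selected by a case.

\begin{table}[htbp]
\centering
\caption{\textbf{Elementary operations on registers.} The signal $p$ is the parity of $\val A+\val{A'}$, and $F$ is the word of length $L+2$ for $\val A\val{A'}\bmod2^{L+1}$. Both are computed by Boolean circuits.}
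\label{tab:ops}
\begin{tabular}{c|ccc}
\toprule
Exact value & $Q$ & $\sigma$ & Terms of $Q$\\
\midrule
Node $t$ & $0$ & $t$ & $0$\\
Constant $2^Ka$ & $2\lfloor2^{K-1}a\rfloor$ & $2^Ka-Q$ & $O(m)$\\
$2V$ & $2[A]$ & $2\rho$ & $O(m)$\\
$V\pm V'$ & $[A]\pm[A']-p^\circ$ & $\rho\pm\rho'+p^\circ$ & $O(m)$\\
$2^{-L}VV'$ & $2^{-L}([A][A']-[F])$ & $2^{-L}([F]+[A]\rho'+[A']\rho+\rho\rho')$ & $O(m^2)$\\
\bottomrule
\end{tabular}
\end{table}

In each row, $\sum_j\pi_j(Q_j+\sigma_j)$ equals the first entry, by linearity or bilinearity. In the second row, $\sigma$ is a single constant in $[0,2)$. In the last row, $\sigma$ is formed from the gates $2^{-L}[F]$, $2^{-L}[A]$ and $2^{-L}[A']$ supplied by Lemma~\ref{lem:signals}(d). Their magnitudes are at most $2$, $4$ and $4$, up to $O(u)$. As all remainders are at most $25$, every row has $|\hat\sigma|\le1000$.

Let the operands hold $X$ and $X'$, and consider an active case. Then $\val Q$ is an even integer. In the first four rows, $|\hat\sigma|\le8$, and $\val Q+\hat\sigma$ is within $O(u)$ of $\hat t$, $2^Ka$, $2X$ and $X\pm X'$, respectively. In the last row we have $|X|,|X'|\le2^L$, so $|\hat\sigma|\le2+2+2+1+O(u)\le8$ and
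\[
\val Q+\hat\sigma=2^{-L}(\val A+\hat\rho)(\val{A'}+\hat\rho')+O(u)=2^{-L}XX'+O(u).
\]
Thus each elementary operation adds an error $O(u)$ to the held number, as long as its result is at most $2^{L+1}$ in magnitude.

To load $t$, use the first row and then double $K$ times. The errors form a geometric series, and the result holds $2^K(\hat t+O(u))$. Constants, sums and differences take one step each, with error $O(2^{-K}u)$ in the stored number. For a product, the last row gives $2^{K-m}vv'+O(u)$, and $m$ doublings give $2^Kvv'+O(2^mu)$. The error in the stored number is $O(2^{m-K}u)$, which is at most $2^{-m}u$ for large $c_0$. All held numbers stay below $2^{L+1}$ in magnitude, and the size is $O(m^2r)$.

To read a register, let $\bar A_\ell$ consist of the lowest $K+3$ bits of $A_\ell$, and let $\pi_\ell$ be the lane weights. Then
\[
2^{-K}V=\sum_\ell\pi_\ell\bigl(2^{-K}[\bar A_\ell]+2^{-K}\rho_\ell\bigr)+\sum_\ell\pi_\ell\,2^{-K}\bigl([A_\ell]-[\bar A_\ell]\bigr).
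\]
If $|v|\le3$, an active lane has $|\val{A_\ell}|<2^{K+2}$, so $\val{\bar A_\ell}=\val{A_\ell}$. Evaluate the first sum by Lemma~\ref{lem:signals}(d) and the second by Lemma~\ref{lem:correction}. Their computed values are $v+O(u)$ and $O(u)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Choose $q=c_1k$, $m=c_2k$ and $r=c_3\lceil\log_2(sk)\rceil$, where the integers $c_1,c_2,c_3$ are taken large in this order. The circuit $P'$ loads each input, performs each gate of $P$ on registers, and reads the outputs. If a constant of $P$ exceeds $2^m$ in magnitude, the hypothesis of the theorem never holds, and we take $P'=P$.

\subsection{Division and square roots}

Assume Eq.~\eqref{eq:range}. Let $v$ be a stored divisor or radicand in a $(k+1)$-safe run. Put $a=v^2$ for a divisor and $a=v$ for a radicand, so that $2^{-\kappa}\le a\le2^\kappa$ with $\kappa=2k+2$. Using wide operations, start from $y=2^{-\kappa}$ and repeat
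\[
y\leftarrow y\left(\frac{5-ay^2}{4}\right)^2
\]
for $n=3\kappa+q$ steps. Then compute $z=2^q(1-ay^2)$ and read it. With ordinary gates, form $p=1-2^{-q}z$, and form $\zeta=z/p$ for a divisor or $\zeta=z/(p+\sqrt p)$ for a radicand. Load $\zeta$, and finish with wide operations:
\begin{equation}\label{eq:divsqrt}
v'/v=v'vy^2(1+2^{-q}\zeta)\qquad\text{or}\qquad\sqrt v=vy(1+2^{-q}\zeta).
\end{equation}
These identities hold for \emph{every} $y>0$, because $p=ay^2$ and $1+2^{-q}\zeta$ equals $1/p$ or $1/\sqrt p$. In exact arithmetic $y\ge0$ for all inputs, and $y\ne0$ wherever $\zeta$ is defined. So equivalence is preserved.

The iteration maps $p=ay^2$ to $\varphi(p)=p((5-p)/4)^4$, starting in $[2^{-3\kappa},1]$. For $t\in[0,1]$ we have $1+t\le(1+t/4)^4\le e^t$, which gives $0\le1-\varphi(1-t)\le t^2$. After $n$ exact steps, therefore, $0\le1-p\le\exp(-2^q)\le2^{-q-1}$.

Let $\hat y$ be the stored value of $y$. As long as $a\hat y^2\le2$, the numbers in a step are at most $2^{O(k)}$, and the step adds an error of at most $2^{O(k)-m}u$ to $\hat y$ and to $a\hat y^2$. We have $|\varphi'|<3$ on $[0,2]$ and $n=O(k)$. So for large $c_2$, the number $a\hat y^2$ stays within $2^{-q-1}$ of the exact orbit. Also $\hat y$ stays positive, since each step multiplies it by at least $9/16$ and the errors are much smaller than $2^{-\kappa-2n}$.

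Hence $|\hat z|\le1+O(u)$, the ordinary divisors and radicands lie in $[1/2,3]$, and the stored $\zeta$ is within $O(u)$ of the value determined by $\hat y$. Apply Eq.~\eqref{eq:divsqrt} with $y=\hat y$. The error of the result is
\[
O(2^{2k-q}u)+2^{O(k)-m}u\le2^{-k}u .
\]
This takes $O(k)$ operations from Lemma~\ref{lem:wide}.

It follows that $P'$ is equivalent to $P$ and has size $s'=O(sk^3r)$, or $O(sk^2r)$ in the polynomial case. The constants that we introduced have polynomial bit length, since $N$ is polynomial in $sk$. So the construction takes polynomial time.

\subsection{The case $u\ge u_*$}\label{app:large}

Let $C_1$ be a sufficiently large absolute constant. We prove the conclusion with $C_1$ in place of $C$, under the weaker hypothesis that every $(C_1u,2^{-k}u)$-run of $P$ at $x$ is $(k+1)$-safe with outputs in $[-3,3]$.

We claim that the numbers stored for the nodes of $P$ form such a run. The loaded inputs are within $C_1u$ of $x$. Suppose that the claim holds up to some node. Continuing with exact operations gives a $(C_1u,2^{-k}u)$-run, which is $(k+1)$-safe. So the operands and the exact result of the next gate meet the conditions of Lemma~\ref{lem:wide} or of the preceding subsection. That gate is then performed with error at most $2^{-k}u$, which proves the claim. Reading the outputs adds an error $O(u)$. All values in $P'$ are $O(1)$, and all its divisors and radicands are at least $1/2$.

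\subsection{The case $u<u_*$}\label{app:small}

This is where exact equivalence is used. Let $\Lambda=2^{c(sk+s')}$ with $c$ large. For large $c_3$, the number $N=2^r$ exceeds any fixed multiple of $sk+s'$. So we may assume $u_*\le u_0$ and $(1+C_1^2)\Lambda u_*\le1$.

The exact run of $P$ at $x$ is $k$-safe with outputs in $[-2,2]$. By Lemma~\ref{lem:crude}, the weaker hypothesis of Appendix~\ref{app:large} holds at level $u_*$. Thus all $u_*$-runs of $P'$ are $C_1$-safe. These include the $u$-runs and the exact run, so Lemma~\ref{lem:crude} also applies to $P'$.

Let $\Phi(e)$ be the output of $P'$ with gate errors $e$, and $\Psi(d)$ the output of $P$ with input and gate errors $d$. Equivalence gives $\Phi(0)=\Psi(0)$, which settles $u=0$. Otherwise, let $\|e\|\le u$ and $\tau=u/u_*$. By Appendix~\ref{app:large}, some $(C_1u_*,2^{-k}u_*)$-run of $P$ has errors $d$ with $\|\Phi(e/\tau)-\Psi(d)\|\le C_1u_*$. The bounds on second derivatives give
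\begin{align*}
\|\Phi(e)-(1-\tau)\Phi(0)-\tau\Phi(e/\tau)\|&\le\tau\Lambda u_*^2,\\
\|\Psi(\tau d)-(1-\tau)\Psi(0)-\tau\Psi(d)\|&\le\tau\Lambda C_1^2u_*^2 .
\end{align*}
Hence $\|\Phi(e)-\Psi(\tau d)\|\le(C_1+1)u$. The errors $\tau d$ define a $(C_1u,2^{-k}u)$-run of $P$. The theorem follows with $C=C_1+1$. \qed

\section{Proof of Theorem~\ref{thm:float}}\label{app:float}

\paragraph{A bounded code for floating-point numbers.} Let $\psi(z)=2z/(1+z^2)$, so that $|\psi|\le1$. The \emph{code} of a number $v$ is the vector $z=(z_0,\dots,z_{2E})$ with $z_0=2^{-E}v$ and $z_{i+1}=\psi(z_i)$. It satisfies the identity
\[
v=G(z):=2^{-E}z_{2E}\,\Pi(z),\qquad\Pi(z)=\prod_{i<2E}(1+z_i^2).
\]
Call $z$ an \emph{approximate code} if $|z_i|\le1+O(u)$ and $z_{i+1}=\psi(z_i)+O(u)$ for all $i$. We claim that an approximate code satisfies
\begin{equation}\label{eq:code}
2^{-E}\Pi(z)=O(|G(z)|_E).
\end{equation}
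This is clear if $|z_{2E}|\ge1/2$. Otherwise all $|z_i|<1/2$, because $|\psi(t)|\ge4/5$ for $1/2\le|t|\le2$. Then $|z_i|\le\frac58|z_{i+1}|+O(u)$, so $\sum_iz_i^2=O(1)$ and $\Pi(z)=O(1)$. This proves the claim. In particular, changing all entries of an approximate code by $O(u)$ changes $G(z)$ by $O(Eu)|G(z)|_E$.

\paragraph{Encoding and decoding.} Put $e_i=\max(E-i,0)$. Let $t_i=1+z_i^2$ for $i<E$, and $t_i=(1+z_i^2)/2$ for $E\le i<2E$. The encoder computes
\[
X_0=v,\qquad z_i=2^{-e_i}X_i,\qquad X_{i+1}=X_i/t_i .
\]
The decoder computes $X_{2E}=z_{2E}$ and $X_i=t_iX_{i+1}$, and returns $X_0$. In exact arithmetic they return the code of $v$ and $G(z)$, respectively.

Consider a floating-point run of the encoder with $|v|\le2^E$. The constants $2^{-e_i}$ have relative error at most $2u$. Put $\xi_i=2^{-e_i}\hat X_i$. If $|\xi_i|\le2$, then $\hat z_i=\xi_i+O(u)$ and $\xi_{i+1}=\psi(\xi_i)+O(u)$. By induction, $\hat z$ is an approximate code, and all values are $O(2^E)$. When the decoder receives an approximate code $\hat z$, its values are also $O(2^E)$, because $E$ of its factors are at most $2+O(u)$ and the others are at most $1+O(u)$.

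In both procedures, Eq.~\eqref{eq:fl} gives
\[
\hat X_i=t_i(\hat z)\hat X_{i+1}(1+O(u))+O(u2^{-E}),\qquad\hat X_{2E}=\hat z_{2E}+O(u).
\]
Every partial product of the $t_i(\hat z)$ is at most $\Pi(\hat z)$, and the full product is $2^{-E}\Pi(\hat z)$. Since $Eu$ is small, unrolling the recurrence and using Eq.~\eqref{eq:code} gives
\begin{equation}\label{eq:codec}
|\hat X_0-G(\hat z)|=O(Eu)\,|G(\hat z)|_E .
\end{equation}

\paragraph{The rewritten circuit.} Let $P_1$ be the circuit that takes one vector $z$ for each input of $P$, applies $G$ to each, runs $P$, and returns the codes of the outputs. It has size $O(sE)$. Rewrite it by Corollary~\ref{cor:stable}, with safety parameter $O(B+E)$, to obtain $P_1'$. Let $P''$ consist of the encoders, then $P_1'$, then the decoders. It is equivalent to $P$ and has polynomial size.

Let $\hat z$ denote the computed codes of the inputs. By Eqs.~\eqref{eq:code} and~\eqref{eq:codec}, for large $C$, every $\tilde z$ within $O(u)$ of $\hat z$ is mapped by $G$ to a point $\tilde x\in U$. At such $\tilde z$ the exact run of $P_1$ is $O(B+E)$-safe with outputs in $[-1,1]$. So Corollary~\ref{cor:stable} applies at level $cu$, for any fixed $c$.

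The floating-point run of $P_1'$ is a $cu$-run for a suitable absolute $c$. Indeed, suppose that this holds up to some gate. Its exact continuation is a $cu$-run, hence $O(1)$-safe with a constant independent of $c$. The next result is therefore defined and $O(1)$, and Eq.~\eqref{eq:fl} changes it by at most $cu$.

Thus $P_1'$ has values $O(1)$, and for a single $\tilde x\in U$ it returns the codes of all the numbers $f_j(\tilde x)$ with error $O(u)$. These are approximate codes. By Eqs.~\eqref{eq:code} and~\eqref{eq:codec}, the decoders return $f_j(\tilde x)$ with error $O(Eu)|f_j(\tilde x)|_E$. \qed

\end{document}
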